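# The Number of Function Evaluations Needed for Energy-Efficient Water-Filling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many transcendental function evaluations are needed to maximize the energy efficiency (EE) of $K$ parallel channels under a sum power constraint. Algorithms compute with real numbers and may evaluate $\exp$, $\ln$ and the principal Lambert function $W$. Algebraic operations and comparisons are free, but their number must be bounded independently of the input values. Fix any absolute tolerance $\epsilon\ge0$ on the water level, required on all inputs. For equal weights, the optimal worst-case number of evaluations is exactly $\lfloor\log_2K\rfloor+1$, and binary search over the stairs of the water tank attains it. For $K\ge2$ rationally independent weights, it is exactly $K+1$. In contrast, for equal weights one logarithm gives any fixed relative accuracy of the water level. The lower bounds combine Ax's transcendence theorem with an adversary argument on nested clusters of stairs.**

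**Keywords**

Energy efficiency, power allocation, water-filling, Lambert function, computation trees, lower bounds.

## I. Introduction

The EE of a wireless link is its throughput divided by its transmit and circuit power. Over parallel channels, the EE-optimal allocation is a water-filling. The water level that maximizes throughput can be found by arithmetic alone [2], but the level that maximizes EE solves a transcendental equation.

This equation is usually solved by Dinkelbach's method [3] or another iteration [4], [5]. It has a closed form in $W$ for one channel [5], and for several channels once the active set is known [6]. He, Zhang, Zhao and Shen [1] proposed energy-efficient jumping water-filling (EE-JWF), which tests the stairs one by one and then runs Newton's method to absolute error $10^{-34}$. Their analysis distinguishes arithmetic operations, logical operations and function evaluations, and gives $O(K^2)$ operations in total for a given budget.

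This accounting raises a question: how many of the function evaluations are unavoidable? Counting the possible active sets gives no lower bound. One evaluation returns a real number, which can then be used in arbitrarily many comparisons.

The closest lower bounds that we know concern other questions. The function $W$ is not elementary [7], but this says nothing about approximate solutions or about algorithms that may call $W$. Pippenger [8] counted root extractions when arithmetic is free. Grigoriev and Vorobjov [9] bounded the total depth of computation trees with transcendental gates, and Cucker and Grigoriev [10] treated approximate algebraic trees. We know of no earlier lower bound on the number of evaluations for water-filling that grows with $K$.

In this paper, we find the exact count for algorithms whose length is bounded independently of the input values. At every absolute tolerance, it is $\lfloor\log_2K\rfloor+1$ for equal weights and $K+1$ for $K\ge2$ rationally independent weights. Thus the two problems have the same geometry but exponentially different costs. The upper bounds follow easily from the known closed form, and the contribution is the matching lower bounds.

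Section II states the problem and the model. Section III treats equal weights. Section IV treats general weights and relative accuracy. Section V gives examples, and Section VI concludes. The main lower bounds are proved in the appendices.

## II. Problem Statement

Let $a_i>0$ be the channel gains, $w_i>0$ the weights, $s_0>0$ the circuit power and $P>0$ the budget. Up to a constant factor, the problem of [1] is

$$\max_{\{s_i\}}\ \frac{\sum_{i=1}^K w_i\ln(1+a_is_i)}{s_0+\sum_{i=1}^Ks_i}\quad\text{subject to}\quad s_i\ge0,\quad \sum_{i=1}^Ks_i\le P.\tag{1}$$

The step depths $d_i=1/(a_iw_i)$ are sorted as $d_1<\dots<d_K$, and $d_{K+1}=\infty$. *Equal weights* means that every $w_i=1$.

### A. Water Tank and Water Level

Define

$$G(\mu)=\sum_{d_i<\mu}w_i\Big(\mu\ln\frac{\mu}{d_i}-\mu+d_i\Big).\tag{2}$$

Let $\mu_E$ solve $G(\mu)=s_0$, and let $\mu_P$ solve $\sum_iw_i(\mu-d_i)^+=P$. Put $\Omega_n=\sum_{i\le n}w_i$, $S_n=\sum_{i\le n}w_id_i$, $\Gamma_n=\prod_{i\le n}d_i^{w_i/\Omega_n}$, and

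$$z_n=\frac{s_0-S_n}{e\,\Omega_n\Gamma_n},\qquad \mu_n=e\,\Gamma_n\,e^{W(z_n)}.\tag{3}$$

Here $W(z)$ is the solution $y\ge-1$ of $ye^y=z$. We set $\mu_n=0$ if $z_n<-1/e$. The next lemma collects known facts [1], [5], [6].

**Lemma 1.** The solution of (1) is $s_i=w_i(\mu^*-d_i)^+$, where $\mu^*=\min(\mu_E,\mu_P)$. If $\mu_n\le d_n$, then $\mu_E\le d_n$. If $\mu_n>d_{n+1}$, then $\mu_E>d_{n+1}$. Otherwise $\mu_E=\mu_n$.

*Proof.* Water-filling is optimal for each total power. As a function of the level $\mu>d_1$, the objective has a derivative with the sign of $s_0-G(\mu)$, and $G$ is increasing. This gives $\mu^*$.

On $[d_n,d_{n+1}]$, $G$ agrees with $G_n(\mu)=\Omega_n\mu(\ln(\mu/\Gamma_n)-1)+S_n$. This function increases on $[\Gamma_n,\infty)$, and $\Gamma_n\le d_n$. If $z_n<-1/e$, then $s_0<G_n(\Gamma_n)\le G(d_n)$. Otherwise $\mu_n$ is the root of $G_n=s_0$ in $[\Gamma_n,\infty)$. The three assertions follow. □

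Since $G(\mu)>w_1\mu$ for $\mu\ge8d_1$, we have

$$\mu_E<U:=8d_1+s_0/w_1.\tag{4}$$

Hence the budget $P=\Omega_KU$ is never binding, and stairs above $U$ are never active.

### B. Computation Model

A *program* is a finite tree with real inputs $d_1,\dots,d_K,s_0,P$. Its free nodes introduce real constants, perform arithmetic, branch on a sign, or take the $k$th real root of a polynomial with computed coefficients. Its *evaluation* nodes apply $\exp$, $\ln$ or $W$ to a computed value. Every operation executed on a valid input must be defined.

The *cost* of a program is the largest number of evaluations in a run. A program is *$\epsilon$-accurate* if its output is within $\epsilon$ of $\mu^*$ on every valid input. The tree may be arbitrarily large and may depend on $K$, $\epsilon$ and the weights.

## III. Solving the Equally Weighted Problem

### A. Binary Search over the Stairs

Since $e^{W(z)}=z/W(z)$ for $z\ne0$, computing $\mu_n$ costs at most one evaluation.

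**Algorithm 1:**

0) Pre-processing: compute $\mu_P$ by geometric water-filling [2], and the prefix sums and products of the $d_i$.

1) Set $l=1$ and $r=K$.

2) Set $n=\lceil(l+r)/2\rceil$ and compute $\mu_n$.

&emsp;2.1) If $\mu_n\le d_n$, set $r=n-1$ and repeat Step 2).

&emsp;2.2) If $\mu_n>d_{n+1}$, set $l=n+1$ and repeat Step 2).

3) Output $\min(\mu_n,\mu_P)$.

**Proposition 1.** For equal weights, Algorithm 1 outputs $\mu^*$ exactly, with at most $\lfloor\log_2K\rfloor+1$ evaluations and $O(K)$ free operations. The number of active channels is known after at most $\lfloor\log_2K\rfloor$ evaluations.

*Proof.* By Lemma 1, $[l,r]$ always contains the index $n^*$ with $d_{n^*}<\mu_E\le d_{n^*+1}$. After $t$ unsuccessful passes it has at most $\lfloor K/2^t\rfloor$ elements. So $n^*$ is known after $\lfloor\log_2K\rfloor$ passes, and one more gives $\mu_E$. The number of active channels is the smaller of $n^*$ and the number of stairs below $\mu_P$. □

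### B. Optimality

The main result is that neither count can be reduced.

**Proposition 2.** Let the weights be equal, $K\ge1$ and $\epsilon\ge0$.

(a) No program whose evaluations are only $\exp$ and $\ln$ is $\epsilon$-accurate.

(b) Every program that outputs the number of active channels has cost at least $\lfloor\log_2K\rfloor$.

(c) Every $\epsilon$-accurate program has cost at least $\lfloor\log_2K\rfloor+1$.

*Proof.* See Appendices A–C. □

The proof arranges the stairs in a binary tree of clusters, each infinitely tighter than its parent. An adversary keeps the water level near a cluster that the program has not yet resolved. When an evaluation resolves that cluster, the adversary moves to a child. A transcendence degree count shows that the child can be chosen so that each move is paid for by an evaluation. This holds even if the program combines many stairs in one argument or saves values for later use.

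**Remark 1.** A program that returns every $s_i$ with relative error less than one identifies the active channels. Part (b) therefore applies to it.

**Remark 2.** By homogeneity, the bounds for $\epsilon=0$ and part (b) hold for each fixed $P$. For $\epsilon>0$, parts (a) and (c) use inputs of unbounded size. They do not conflict with the iteration count of [1], which depends on the input values. Finiteness of the tree is also essential. An unbounded arithmetic loop can approximate the numbers $G(d_n)$ until only two candidates for $n^*$ remain, and then two evaluations suffice.

**Remark 3.** A feasible throughput requirement $\frac12\sum_i\log_2(1+a_is_i)\ge B$, as in [1], replaces $\mu^*$ by $\max(\mu^*,\mu_B)$. Here $\mu_B\ge d_1$ solves $\prod_i\max(1,\mu_B/d_i)=4^B$. This adds at most one evaluation.

## IV. Extended Problems

### A. General Weights

**Proposition 3.** For any weights, $\mu^*$ can be computed exactly with $K+1$ evaluations and $O(K)$ free operations. If $K\ge2$ and the weights are linearly independent over $\mathbb Q$, then for every $\epsilon\ge0$, every $\epsilon$-accurate program has cost at least $K+1$.

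*Proof.* Compute $r_i=\ln(d_i/d_1)$ for $i\ge2$, and put $r_1=0$. Prefix sums give every $G(d_n)$, and hence $n^*$. For $n=n^*$, one exponential gives $\Gamma_n=d_1\exp(\sum_{i\le n}w_ir_i/\Omega_n)$, and one call to $W$ gives $\mu_E$. For the lower bound, see Appendix D. □

The independence condition holds for almost all weight vectors.

### B. Relative Accuracy of the Water Level

**Proposition 4.** For equal weights and $0<\delta<1$, the least cost of a program whose output is always within $\delta\mu^*$ of $\mu^*$ is one.

*Proof.* Normalize $d_1=1$. It suffices to approximate $\mu_E$. Put

$$R=\ln\prod_i\max(1,\mu_E/d_i),\qquad R'=\ln\prod_i\max(1,s_0/d_i).$$

By (2), $R-K\le s_0/\mu_E\le R$. Also $\ln\mu_E\le R\le K\ln\mu_E$. Thus $R\to\infty$ uniformly in the depths as $s_0\to\infty$, and eventually $0\le R'-R\le K\ln R$. So for $s_0$ above a constant $M=M(K,\delta)$, the value $s_0/R'$ has the required accuracy. It costs one logarithm.

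For $s_0\le M$, capping the depths at $M+8$ does not change $\mu_E$, by (4). Then $\mu_E\ge1$ extends continuously to a compact set of inputs, so a polynomial approximates it within $\delta$.

Finally, take $d_i=iU$ for $i\ge2$ and $P=KU$. Then $\mu^*\sim s_0/\ln s_0$. A program of cost zero computes a semialgebraic function of $s_0$, which is eventually zero or asymptotic to a constant times a power of $s_0$. It therefore fails. □

## V. Examples and Complexity Summary

**Example 1.** Take equal weights, $d=(1,2)$, $s_0=1$ and $P=3$, as in [1, Example 2]. Algorithm 1 computes $z_2=-1/(e\sqrt2)$ and $W(z_2)\approx-0.38062$. Hence $\mu_2\approx2.62729$, which lies between $d_2$ and $\mu_P=3$. One evaluation gives the allocation $(1.62729,\,0.62729)$ found in [1]. By Proposition 2, no program solves all two-channel inputs with one evaluation.

**Example 2.** For $K=8$, the hard inputs use the cluster $\{2,\dots,8\}$, its children $\{2,3,4\}$ and $\{6,7,8\}$, and the leaves $\{2\},\{4\},\{6\},\{8\}$. The largest gap is $d_2-d_1$. The two gaps next to $d_5$ are much smaller, and the other four are smaller still.

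TABLE I: Optimal cost in the model of Section II-B

| Task | Weights | Evaluations | $K=200$ |
|---|---|---|---|
| Level, fixed relative error | Equal | $1$ | 1 |
| Number of active channels | Equal | $\lfloor\log_2K\rfloor$ | 7 |
| Level, absolute error $\epsilon\ge0$ | Equal | $\lfloor\log_2K\rfloor+1$ | 8 |
| Level, absolute error $\epsilon\ge0$ | Independent over $\mathbb Q$, $K\ge2$ | $K+1$ | 201 |

These are worst-case counts. They make no claim about running time on typical fading channels.

## VI. Conclusion

We have determined the number of $\exp$, $\ln$ and $W$ evaluations that a finite program needs for EE water-filling at any absolute tolerance. With equal weights, binary search over the stairs is exactly optimal. With $K\ge2$ rationally independent weights, the cost is $K+1$. The exact cost for other weights, and with a throughput requirement, is left open.

## Appendix A: A Dimension Inequality

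A *model* is an elementary extension of $\mathbb R_{\rm an,exp}$, the real field with $\exp$ and all restricted analytic functions. This structure is o-minimal [11]. Elements of a model are *independent* if none lies in the definable closure of the others and $\mathbb R$. We write td for transcendence degree over $\mathbb R$, and juxtaposition for the compositum of fields.

A *space* is a $\mathbb Q$-subspace $V\supseteq\mathbb R$ for which $\dim V:=\dim_{\mathbb Q}(V/\mathbb R)$ is finite. Let $\langle V\rangle$ be the field generated by $V$ and $\exp V$. We use three published results.

**(F1)** [11, Sec. 3] Every model embeds, as an ordered field over $\mathbb R$, in a Hahn series field $\mathbb R((t^A))$ with $A$ divisible. The embedding sends $e^u$ to $\sum u^n/n!$ for infinitesimal $u$.

**(F2)** [12, Sec. 2] The convex hull of an elementary submodel $k$ is a valuation ring closed under $\exp$. Its residue field is a model extending $k$ elementarily, and the residue map commutes with $\exp$.

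**(F3)** [13, Theorem 3] Consider a field of characteristic zero and a set of derivations with common kernel $L$. Suppose that $u_1,\dots,u_q$ are $\mathbb Q$-linearly independent modulo $L$, and that $Dv_i=v_iDu_i$ with $v_i\ne0$ for every derivation $D$ in the set. Then, for any finite tuple $a$, the transcendence degree of $L(u,v,a)$ over $L$ is at least $q+\operatorname{rank}(Du,Da)$.

Ax states (F3) without $a$. Each added element that raises the rank also raises the transcendence degree, which gives the stated form.

In a model, if $x_1,\dots,x_N$ are independent and $V$ is a space, then

$$\operatorname{td}\mathbb R(x_1,\dots,x_N)\langle V\rangle\ge N+\dim V.\tag{5}$$

To see this, extend $x$ to an independent tuple whose definable closure contains $V$. Apply (F3) to the partial derivatives on that closure, whose common kernel is $\mathbb R$. This argument follows [14, Proposition 2.1].

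Now let $O\supseteq\mathbb R$ be a convex subring of a model, closed under $\exp$, with maximal ideal $\mathfrak o$. For a set $Y$, let $\bar Y$ be the set of residues of $Y\cap O$. A positive element outside $O$ is *large*. Two large elements have the same *class* if each is at most an iterated exponential of the other. The following lemma is in the spirit of the valuation inequalities of Abhyankar and of Wilkie [15].

**Lemma 2.** Let $F\supseteq\langle V\rangle$ be a subfield with $\operatorname{td}F<\infty$ that contains large elements of $f$ distinct classes. Then

$$\operatorname{td}\bar F-\dim\bar V\le\operatorname{td}F-\dim V-f.\tag{6}$$

*Proof.* Let $p=\dim_{\mathbb Q}V/(V\cap O)$ and $q=\dim_{\mathbb Q}(V\cap\mathfrak o)$. Then $\dim V=\dim\bar V+p+q$.

We first find $p+f$ elements of $F$ with $\mathbb Q$-independent valuations. Take large $b_1,\dots,b_f\in F$ of distinct classes. Whenever some $u\in V$ has $|u|/\ln b_i$ between two positive reals, replace $b_i$ by $|u|$. This preserves the class. For each $i$, the successive replacements are large and have infinitesimal ratios, so they are linearly independent modulo $\mathbb R$. Hence the process stops.

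Let $u_1,\dots,u_p$ be a basis of $V$ modulo $V\cap O$. An integer relation among the valuations of the $b_i$ and the $e^{u_k}$ gives $\sum n_i\ln b_i+u\in O$, with $u$ an integer combination of the $u_k$. If some $n_i\ne0$, the largest such $b_i$ dominates the sum. Then $|u|/\ln b_i$ lies between two positive reals, which is excluded. So all $n_i=0$, hence $u\in O$, and the relation is trivial. Call these $p+f$ elements $c_k$.

Next apply (F1). Splitting off the convex subgroup of $A$ determined by $O$ writes the series field as $\kappa((t^{A'}))$, where the $t$-adic valuation induces $O$. Consider all $\mathbb R$-derivations of $\kappa$, acting on coefficients. Add all $\kappa$-linear derivations acting termwise by $t^\gamma\mapsto\chi(\gamma)t^\gamma$, with $\chi:A'\to\mathbb Q$ additive.

These derivations commute with Hahn summation, so $De^u=e^uDu$ for $u\in\mathfrak o$. Their common kernel lies in $\kappa$ and therefore meets $\mathfrak o$ only in $0$.

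Choose $g_1,\dots,g_r\in F\cap O$ with algebraically independent residues, where $r=\operatorname{td}\bar F$. Take derivations of $\kappa$ dual to the $\bar g_i$, and maps $\chi$ dual to the valuations of the $c_k$. The matrix with entries $Dg_i$ and $Dc_k/c_k$ reduces to a triangular matrix with unit diagonal. Its rank is thus $r+p+f$. Applying (F3) to a basis of $V\cap\mathfrak o$ gives $\operatorname{td}F\ge q+r+p+f$, which is (6). □

## Appendix B: Proof of Proposition 2(a)

### A. Runs on Infinitesimal Data

Weights are arbitrary in this subsection. Work in an $|\mathbb R|^+$-saturated model. A program is finite, so its correctness is a first-order statement and remains true there. By inserting evaluations of $\exp(0)$, assume that every run makes exactly $J$ evaluations.

Choose positive $x_1,\dots,x_{K+2}$ successively. Let $k_N$ be the definable closure of $\mathbb R\cup\{x_1,\dots,x_N\}$, and take $x_{N+1}$ below every positive element of $k_N$. The $x_i$ are independent, and their reciprocals have distinct classes. Write $x=(x_1,\dots,x_K)$, $\sigma=x_{K+1}$ and $\rho=x_{K+2}$.

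Let $O_N$ be the convex hull of $k_N$, with maximal ideal $\mathfrak o_N$. *At scale $N$*, bars denote residues modulo $\mathfrak o_N$, and $\equiv$ denotes congruence modulo $\mathfrak o_N$. We identify $k_N$ with its residue image.

Let $d_1$ and the $K-1$ gaps $d_{n+1}-d_n$ be the entries of $x$ in some order. For $s>0$, run the program on depths $d_i/\rho$, circuit power $s/\rho$, and the nonbinding budget given after (4). The correct level is $\mu/\rho$, where $G(\mu)=s$. From now on, the quantities in (2) and (3) refer to the unscaled data $(d,s)$.

The $j$th evaluation, with argument $z$, determines $y_j$ by $y_j=z$, $e^{y_j}=z$ or $y_je^{y_j}=z$, for $\exp$, $\ln$ and $W$ respectively. Put $V_j=\mathbb R+\sum_{i\le j}\mathbb Qy_i$. Let $E_j$ be the real closure of $\mathbb R(x,\rho,s)\langle V_j\rangle$. It contains every value computed before evaluation $j+1$.

An evaluation either leaves $V_j$ and $E_j$ unchanged, or raises $\dim V_j$ by one and $\operatorname{td}E_j$ by at most one. Hence

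$$\operatorname{td}E_j-\dim V_j\le K+2.\tag{7}$$

At any scale, $\dim\bar V_{j+1}\le\dim\bar V_j+1$.

Suppose that evaluation $j+1$ has argument $z$, and that $y=y_{j+1}$ satisfies $y-v\in O_N$ for some $v\in V_j$. Define $\zeta\in E_j$ by

$$\zeta=\begin{cases}z-v=y-v,&\text{for }\exp,\\ ze^{-v}=e^{y-v},&\text{for }\ln,\\ ze^{-v}/v=(y/v)e^{y-v},&\text{for }W\text{ with }v\notin O_N,\\ z=ye^y,&\text{for }W\text{ with }v\in O_N.\end{cases}\tag{8}$$

In the third case $y/v\equiv1$.

**Lemma 3.** Let $s\in k_{K+1}\setminus k_K$ be positive, and work at scale $K+1$.

(i) We have $\operatorname{td}\bar E_j=K+1+\dim\bar V_j$, and $\bar E_j$ is algebraic over $\mathbb R(x,s)\langle\bar V_j\rangle$. If $u$ and $e^u$ are algebraic over $\bar E_j$, then $u\in\bar V_j$.

(ii) If the program is $\epsilon$-accurate, then $\mu\in\bar E_J$.

(iii) Let $u\in\bar V_{j+1}\setminus\bar V_j$ satisfy $u=a+be^{-u}$. Suppose that $a$ and $b\neq0$ lie in a field $L\supseteq\bar E_j$ over which $e^u$ is transcendental. Then $a\in\bar V_j$, and evaluation $j+1$ is a call to $W$ with $\bar z=be^{-a}$.

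*Proof.* (i) The element $1/\rho\in E_j$ is large, so (6) and (7) give the upper bound on $\operatorname{td}\bar E_j$. Since $(x,s)$ is independent, (5) gives the same lower bound for the subfield $\mathbb R(x,s)\langle\bar V_j\rangle$. For the last assertion, apply (5) to $\bar V_j+\mathbb Qu$.

(ii) The output multiplied by $\rho$ lies in $E_J$ and differs from $\mu$ by at most $\epsilon\rho\in\mathfrak o_{K+1}$.

(iii) Choose $v\in V_j$ such that $y-v\in O_{K+1}$ has residue outside $\bar V_j$. By (8), some $\xi\in\bar V_{j+1}\setminus\bar V_j$ satisfies $\xi\in\bar E_j$, or $e^\xi\in\bar E_j$, or $\xi e^\xi=\bar z$ with the evaluation a call to $W$.

Write $\xi=qu+v'$, with $0\ne q\in\mathbb Q$ and $v'\in\bar V_j$. With $t=e^{-u}$,

$$\xi=(qa+v')+qbt,\qquad e^\xi=e^{v'}t^{-q}.$$

Both are transcendental over $L$, so the third alternative holds. Raise $\xi e^\xi=\bar z$ to a power that clears the denominator of $q$. Comparing zeros and poles in $t$ gives $qa+v'=0$ and $q=1$. Thus $a=-v'$ and $\bar z=be^{-a}$. □

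### B. A Necessary Call to $W$

**Lemma 4.** Let the weights be equal and the program $\epsilon$-accurate. Let $s$ be as in Lemma 3, with $n$ active channels, and put $\eta=\ln(\mu/\Gamma_n)-1$. At scale $K+1$, there is $j<J$ with $\eta\in\bar V_{j+1}\setminus\bar V_j$. Evaluation $j+1$ is then a call to $W$ with $z\equiv z_n$.

*Proof.* We have $\eta=z_ne^{-\eta}$, where $z_n\in\bar E_0\setminus\mathbb R$. In particular, $\eta\notin\mathbb R=\bar V_0$. By Lemma 3(ii), $e^\eta$ and hence $\eta$ lie in $\bar E_J$. So $\eta\in\bar V_J$ by Lemma 3(i), and $j$ exists. By Lemma 3(i) again, $e^\eta$ is transcendental over $\bar E_j$. Apply Lemma 3(iii) with $a=0$ and $b=z_n$. □

Taking $s=\sigma$ proves Proposition 2(a), and also Proposition 2(c) for $K=1$.

## Appendix C: Proof of Proposition 2(b) and (c)

By (4), inactive stairs can be appended using arithmetic only. We may therefore assume that $K=2^h$ with $h\ge1$.

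### A. Nested Blocks

The root *block* is $\{2,\dots,K\}$. Deleting the middle element of a block of size greater than one leaves two intervals, its *children*. Blocks have depths $0,\dots,h-1$, and the leaves are singletons.

Exactly $2^{\ell+1}-1$ gaps do not lie inside a block of depth $\ell$. Order the variables so that, for each $\ell$, these gaps together with $d_1$ are $x_1,\dots,x_{2^{\ell+1}}$. The *scale* of a block of depth $\ell$ is $N=2^{\ell+1}$. At that scale, all its stairs are congruent.

For $n\ge2$, put $\theta_n=G(d_n)$ and

$$\lambda_n=n+\frac{s-S_n}{d_n},\qquad m_n=\Big(\frac{d_n}{\Gamma_n}\Big)^n,\qquad\text{so that}\quad\lambda_n-\ln m_n=\frac{s-\theta_n}{d_n}.\tag{9}$$

The elements $d_n$, $m_n$ and $\theta_n$ are positive units of $O_2$.

For a block $C$ of scale $N$, choose $n\in C$. Define the convex set $H_C=\theta_n+\mathfrak o_N$, and put $\lambda_C=\lambda_n$, $m_C=m_n$ and $X_C=\mathbb R(\bar\lambda_C,\bar m_C)$. The set $H_C$ and these scale-$N$ residues do not depend on the choice of $n$. By (9), $e^{\bar\lambda_C}=\bar m_C$ for $s\in H_C$.

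Call $C$ *$j$-quiet* if, at its scale, $\bar\lambda_C\notin\bar V_j$ for every $s\in H_C$. The root is $0$-quiet because $d_2/d_1\notin\mathbb R$. Children of a $j$-quiet block are $j$-quiet, since their sets $H$ are smaller and a congruence at scale $2N$ implies one at scale $N$.

Let $C$ be $j$-quiet and $s\in H_C$. The field $E_j$ contains the $K+1-N$ large elements $1/x_{N+1},\dots,1/x_K,1/\rho$. Combining (6) and (7) with (5), applied to $\bar V_j+\mathbb Q\bar\lambda_C$, gives

$$\operatorname{td}\bar E_j-\dim\bar V_j=N+1.\tag{10}$$

Both inequalities are therefore tight, which has two consequences.

**(Q1)** Every large element of $E_j$ has the class of one of the elements just listed.

**(Q2)** If $u$ and $e^u$ are algebraic over $\bar E_j$, then $u\in\bar V_j+\mathbb Q\bar\lambda_C$.

### B. Indistinguishable Inputs

**Lemma 5.** Let $C$ be $j$-quiet of scale $N$, and let $s,s'\in H_C$. The two runs follow the same path up to evaluation $j+1$, or to the output if $j=J$. There is an ordered field isomorphism $E_j(s)\to E_j(s')$ over $\mathbb R(x,\rho)$ that matches $s$, all $y_i$ and $e^{y_i}$ with $i\le j$, and all computed values. It preserves membership in $O_{N'}$ for $N\le N'\le K+1$.

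*Proof.* We use induction on $j$. We also prove that corresponding elements of $E_j$ form continuous definable functions of $s$ on closed subintervals of $H_C$.

The generators $s,y_i,e^{y_i}$ are such functions. This is clear for $j=0$. For $j>0$, it follows from the induction hypothesis, because the argument of evaluation $j$ lies in $E_{j-1}$.

Let $g$ be a polynomial in the generators over $\mathbb R(x,\rho)$. Suppose that $g(s)=0\ne g(s')$. By saturation, choose $b$ above $1/|g(s')|$ and above all iterated exponentials of $1/\rho$. The intermediate value theorem gives $\tau\in H_C$ with $|g(\tau)|=1/b$. This contradicts (Q1) at $\tau$. So $g$ vanishes everywhere or nowhere on $H_C$, and it has constant sign.

Matching the generators thus defines an ordered field isomorphism, which extends uniquely to the real closures. It respects all free operations and tests, so the paths agree.

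Each element of $E_j$ is a root, in a fixed position, of a polynomial whose coefficients are polynomials in the generators. The leading coefficient and the discriminant can be taken nonzero, and then they vanish nowhere on $H_C$. This gives continuity and definability.

Finally, let $g\in E_j$, and suppose that $g(s)\in O_{N'}$ but $g(s')\notin O_{N'}$. By saturation, some $b>O_{N'}$ lies below all iterated logarithms of $|g(s')|$ and of $1/x_{N'+1}$. Its class differs from that of every $1/x_i$. The function $|g|$ takes the value $b$ on $H_C$, which again contradicts (Q1). □

### C. The Adversary

For a $j$-quiet block $C$, define at its scale

$$\Phi_j(C)=\operatorname{td}X_C\langle\bar V_j\rangle-\dim\bar V_j.\tag{11}$$

By Lemma 5, this does not depend on $s\in H_C$. Since $\operatorname{td}\langle\bar V_j\rangle\le2\dim\bar V_j$, we have $\Phi_j(C)\le j+2$. For the root, $\Phi_0=2$, by (5) applied to the element $\bar m_C\notin\mathbb R$ and the space $\mathbb R+\mathbb Q\bar\lambda_C$.

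**Lemma 6.** Let $C$ be $j$-quiet, with $j<J$.

(i) If $C$ is $(j+1)$-quiet, then $\Phi_{j+1}(C)\ge\Phi_j(C)$.

(ii) If $C$ is not $(j+1)$-quiet and is not a leaf, there are a child $C'$ and $j'\in\{j,j+1\}$ such that $C'$ is $j'$-quiet and $\Phi_{j'}(C')\ge\Phi_j(C)+1$.

*Proof.* (i) There is nothing to prove if $\bar V_{j+1}=\bar V_j$. Otherwise take $u\in\bar V_{j+1}\setminus\bar V_j$. Quietness gives $u\notin\bar V_j+\mathbb Q\bar\lambda_C$. By (Q2), the transcendence degree in (11) rises by at least one, while the dimension rises by one.

(ii) Let $N$ be the scale of $C$, let $c$ be its middle element, and let $C^\pm\ni c\pm1$ be its children.

*Step 1: the resolving argument.* At some $\tau\in H_C$, we have $y-v\equiv q\lambda_C$ at scale $N$, where $y=y_{j+1}$, $v\in V_j$ and $0\ne q\in\mathbb Q$. In the four cases of (8), respectively,

$$\zeta\equiv q\lambda_C,\qquad\zeta\equiv m_C^q,\qquad\zeta\equiv m_C^q,\qquad\zeta\equiv(v+q\lambda_C)e^vm_C^q.\tag{12}$$

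Both sides lie in $E_j$. Transporting $v$ and $\zeta$ by Lemma 5, we obtain (12) for every $s\in H_C$. The identities (8) also hold for every such $s$.

We claim that $y-v\in O_N$ for every $s\in H_C$. In the first two cases this follows from (8) and (12). In the third case $v>0$, because $y\ge-1$ at $\tau$. Since $\zeta$ is a positive unit, $y>0$ for every $s$, and $\ln(y/v)+(y-v)=\ln\zeta\in O_N$. The two summands have the same sign, which proves the claim. In the fourth case, use $-1\le y\le\max(0,z)$ and $z\in O_N$.

It follows from (8) that

$$\bar\zeta\in\langle\bar V_{j+1}\rangle\quad\text{at scale }2N,\text{ for every }s\in H_C.\tag{13}$$

For the third case, write $y/v=1+(y-v)/v$. The residue of $1/v$ is zero or the reciprocal of an element of $\bar V_j$.

*Step 2: the children determine two gaps.* Put $\alpha=d_{c-1}/d_{c+1}$ and $\beta=d_c/d_{c+1}$. From (9),

$$\beta=c-\lambda_{c+1}+(\lambda_{c-1}-c+1)\alpha,\qquad\alpha^{c-1}\beta=m_{c-1}/m_{c+1}.$$

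At scale $2N$, eliminating $\beta$ gives a polynomial equation for $\bar\alpha$ with nonzero constant term. So $\bar\alpha$ and $\bar\beta$ are algebraic over $X_{C^-}X_{C^+}$.

The two gaps next to $d_c$ are among $x_{N+1},\dots,x_{2N}$. Hence $1/(1-\bar\beta)$ and $1/(\bar\beta-\bar\alpha)$ are large for the image of $O_N$, and they have distinct classes.

*Step 3: choosing a child.* At scale $2N$, put $T=\langle\bar V_j\rangle(\bar\zeta)$ and $D=\dim\bar V_j$. Let $T_0$ and $D_0$ be the same objects at scale $N$. Put $\Phi=\operatorname{td}X_CT_0-D_0$, so that $\Phi\ge\Phi_j(C)$. By (12), $\bar\lambda_C$ and $\bar m_C$ are algebraically dependent over $T_0$. Thus $\operatorname{td}T_0-D_0\ge\Phi-1$.

Apply Lemma 2 in the residue field of scale $2N$, with the image of $O_N$ as valuation ring. For $F=T$ and for $F=X_{C^-}X_{C^+}T(\bar\alpha,\bar\beta)$, it gives

$$\operatorname{td}T-D\ge\Phi-1,\qquad\operatorname{td}X_{C^-}X_{C^+}T-D\ge\Phi+2.$$

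Transcendence degree is submodular, so

$$(\operatorname{td}X_{C^-}T-D)+(\operatorname{td}X_{C^+}T-D)\ge2\Phi+1.$$

Some child $C'$ therefore satisfies

$$\operatorname{td}X_{C'}T-D\ge\Phi_j(C)+1.\tag{14}$$

All these quantities come from $E_j$. By Lemma 5, the same child works for every $s\in H_C$.

*Step 4: choosing $j'$.* If $\bar\zeta$ is algebraic over $X_{C'}\langle\bar V_j\rangle$, then (14) is the assertion with $j'=j$. By Lemma 5, this condition does not depend on $s$.

Otherwise, for every $s\in H_{C'}$, (13) yields some $u\in\bar V_{j+1}$ outside $\bar V_j+\mathbb Q\bar\lambda_{C'}$. Then $\bar V_{j+1}=\bar V_j+\mathbb Qu$ does not contain $\bar\lambda_{C'}$, so $C'$ is $(j+1)$-quiet. By (Q2), one of $u,e^u$ is transcendental over $\bar E_j\supseteq X_{C'}T$. Together with (13), this gives

$$\Phi_{j+1}(C')\ge(\operatorname{td}X_{C'}T+1)-(D+1).$$

Now (14) gives the assertion with $j'=j+1$. □

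### D. Completing the Proof

Let $J\ge h-1$, and start at the root with $j=0$. We maintain a $j$-quiet block $C$ with

$$\operatorname{depth}(C)+2\le\Phi_j(C)\le j+2.$$

While $j<h-1$, the block has depth at most $h-2$, so Lemma 6 applies. Each application preserves these inequalities and increases $j$ or the depth. We therefore reach $j=h-1$. Quietness passes to children, so some leaf $\{n\}$ is $(h-1)$-quiet.

The scale of this leaf is $K$. Both $s_\pm=\theta_n\pm\sigma$ lie in $H_{\{n\}}$. There are $n$ active channels at $s_+$ and $n-1$ at $s_-$. If $J=h-1$, Lemma 5 forces an integer output to be the same for both. This proves (b).

For (c), suppose that an $\epsilon$-accurate program has $J=h$. Apply Lemma 4 at $s_+$ and at $s_-$. At either point, $\mu\equiv d_n$ at scale $K$. Also $(d_n/\Gamma_n)^n=(d_n/\Gamma_{n-1})^{n-1}=m_n$. Hence, at scale $K$,

$$\eta\equiv\frac{\lambda_n}{n}-1\ \text{ at }s_+,\qquad\eta\equiv\frac{\lambda_n}{n-1}-1\ \text{ at }s_-.$$

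If $\eta\in\bar V_{h-1}$ at scale $K+1$, these congruences contradict quietness. So in both runs, the call given by Lemma 4 is evaluation $h$.

Its argument $z\in E_{h-1}$ satisfies $z\equiv z_n$ at $s_+$ and $z\equiv z_{n-1}$ at $s_-$, both at scale $K+1$. Lemma 5 carries the first congruence to $s_-$. Thus $z_n(s_-)=z_{n-1}(s_-)$, since both lie in $k_{K+1}$.

These two affine functions of $s$ have different slopes, because $n\Gamma_n>(n-1)\Gamma_{n-1}$. Their coefficients lie in $k_K$, so $s_-\in k_K$. This contradicts $\sigma\notin k_K$ and proves (c). □

## Appendix D: Proof of the Lower Bound in Proposition 3

Suppose that an $\epsilon$-accurate program has $J=K$. Use the setting of Appendix B with $s=1/\sigma$, so that all channels are active, and work at scale $K+1$. Put $u_i=\ln(\mu/d_i)=u_1-r_i$, where $r_i=\ln(d_i/d_1)$. The tuple $(d_1,u_1,r_2,\dots,r_K)$ is interdefinable with $(x,s)$ and is therefore independent. By (2),

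$$\sum_iw_iu_i=\Omega_K+\frac{s-S_K}{\mu}.\tag{15}$$

By Lemma 3(ii), this sum and every $e^{u_i}$ lie in $\bar E_J$.

We first show that every $u_i$ lies in $\bar V_J$. Otherwise choose among them a nonempty basis $u_{i_1},\dots,u_{i_p}$ of their span modulo $\bar V_J$. By (5) and Lemma 3(i), this basis is algebraically independent over $\bar E_J$. Expressing (15) in the basis gives a linear relation over $\bar E_J$. The coefficient of $u_{i_1}$ is $w_{i_1}$ plus a rational combination of other weights, so it is nonzero. This is a contradiction.

Since $\dim\bar V_J\le K$, it follows that $\bar V_J=\Lambda+\mathbb Qu_1$, where $\Lambda=\mathbb R+\sum_{i\ge2}\mathbb Qr_i$. Choose $j$ with $\bar V_j\subseteq\Lambda$ and $\bar V_{j+1}\not\subseteq\Lambda$. Then $\bar V_{j+1}\setminus\bar V_j$ contains some $u=u_1-\sum_{i\ge2}q_ir_i$ with rational $q_i$. By (15), $u=a+be^{-u}$, where

$$a=1+\sum_{i\ge2}\Big(\frac{w_i}{\Omega_K}-q_i\Big)r_i,\qquad b=\frac{s-S_K}{\Omega_Kd_1}\,e^{-\sum_{i\ge2} q_ir_i}\ne0.$$

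Let $L=\bar E_j\langle\Lambda\rangle$, which contains $a$ and $b$. By Lemma 3(i), $L$ is algebraic over $\mathbb R(x,s,r_2,\dots,r_K)$, so $\operatorname{td}L\le2K$. The field $L(e^u)$ contains $u$, so (5) gives $\operatorname{td}L(e^u)\ge2K+1$. Thus $e^u$ is transcendental over $L$.

Lemma 3(iii) now gives $a\in\bar V_j\subseteq\Lambda$. Since $r_2,\dots,r_K$ are independent, $w_2/\Omega_K$ is rational. This contradicts the linear independence of the weights. □
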